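# BROWN'S TAIL BOUNDARY FOR ADMISSIBILITY DISAPPEARS UNDER AN INVERSE GAMMA PRIOR ON THE UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $W\sim\sigma^2\chi^2_m$ be independent, and estimate $\theta$ under scaled squared error loss. When $\sigma^2$ is known, Brown's theorem places the boundary between admissible and inadmissible priors at the tail $\|\theta\|^{2-p}$. We show that this boundary disappears when $\sigma^2$ is unknown and has an inverse gamma prior. Consider any prior on $\theta$, or on $\theta/\sigma$, that gives uniformly bounded mass to unit balls. Its generalized Bayes estimator is admissible if the marginal vanishes at infinity, however slowly. If the decay is polynomial, the estimator is also Bayes for a different, proper prior. For spherically symmetric priors in this class we obtain a necessary and sufficient condition. For normal hierarchical priors with a proper posterior, the answer depends on the number $d$ of flat directions. The estimator is admissible for $d\le1$ and inadmissible for $d\ge3$. For $d=2$ it is admissible under a polynomial decay condition, and can be inadmissible without it. The proofs rest on a sufficient condition involving capacities of powers of the marginal and a necessary condition involving recurrence of its level sets.

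*AMS 2000 subject classifications:* 62C15, 62C10.

*Keywords and phrases:* admissibility, unknown variance, inverse gamma prior, hierarchical Bayes model, capacity, recurrence.

## 1. Introduction.

A standard way to fit a normal hierarchical model is to give the error variance an inverse gamma prior and to use diffuse priors at the higher stages; see Lindley & Smith (1972) and Gelfand, Hills, Racine-Poon & Smith (1990). Admissibility has been advocated as a test of whether those higher stages are too diffuse. The test was developed for a known variance, and Brown & Han proposed to carry it over to an unknown one.

This paper works out the test for inverse gamma priors and for a larger class containing them. The outcome is quite unlike the known variance theory. For example, with $p\ge3$ and a known variance, the prior $\|\theta\|^{-\gamma}$, $0\le\gamma<p$, gives an admissible estimator exactly when $\gamma\ge p-2$. With an inverse gamma prior on an unknown variance, it does so exactly when $\gamma>0$.

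**1.1. Background.** For a known variance, Brown (1971) proved that a generalized Bayes estimator $\delta$ with $\delta(x)-x$ bounded is admissible if and only if a diffusion determined by the marginal density is recurrent. Roshka (2026) gives a recent account in terms of capacity. Brown & Hwang (1982) found sufficient conditions stated directly on the prior. Berger & Strawderman (1996) and Berger, Strawderman & Tang (2005) used Brown's theorem to choose among hyperpriors.

For an unknown variance, Strawderman (1973) constructed proper Bayes minimax estimators. Brown & Han extended the Brown–Hwang conditions. Their Growth Condition retains the exponent $p-2$: it fails for $\|\theta\|^{-\gamma}$ with $\gamma<p-2$, whatever independent prior is put on the variance.

Maruyama & Strawderman (2017, 2020, 2021, 2023) studied the scale invariant variance prior $d\sigma/\sigma$. For a family of spherically symmetric hierarchical priors they located the admissibility boundary, and it coincides with the known variance boundary. We know of no earlier characterization for inverse gamma priors.

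**1.2. Outline and Contributions.** The main results assume a bound on the marginal, Condition 1 below. It holds for an inverse gamma variance prior combined with any prior on $\theta$ or $\theta/\sigma$ that gives uniformly bounded mass to unit balls. Under this condition the contributions are as follows.

- We give a sufficient condition for admissibility that needs no symmetry or smoothness of the prior (Theorem 2). It holds if the marginal tends to zero, or if any power of the marginal passes Brown's recurrence test. Under polynomial decay the estimator is proper Bayes (Theorem 1).
- We classify normal hierarchical priors by the number of flat directions (Theorem 3). The hyperprior is otherwise arbitrary, except that a decay condition is needed when this number is two.
- We show that admissibility forces every upper level set of the marginal to be recurrent (Theorem 4). This completes a characterization for spherically symmetric priors (Corollary 3). In general, recurrence of the level sets is not sufficient (Theorem 5).

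Condition 1 excludes pure power priors on the variance, including $d\sigma/\sigma$. We also do not claim a single necessary and sufficient condition for all priors satisfying Condition 1.

The mechanism is that every integer power of a marginal is again a marginal and yields the same estimator. The operation behind this is ordinary convolution in a natural exponential family (Jørgensen (1987)). We let the power tend to infinity within the method of Blyth (1951), much as Birnbaum (1955) and Stein (1956) sent a natural parameter to infinity in testing problems. The use of capacity and of smoothed cutoff functions follows Brown (1971). Improvement by the logarithmic gradient of a superharmonic function goes back to Brown (1971) and Stein (1981).

Section 2 sets up notation, section 3 states the results, section 4 gives examples, and section 5 contains the proofs.

## 2. Definition and Notation.

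Let $p,m\ge1$, $\eta=1/\sigma^2$ and $N=(p+m)/2$. The risk of an estimator $\delta(X,W)$ is
$$R(\theta,\eta,\delta)=E_{\theta,\eta}\,\eta\|\delta(X,W)-\theta\|^2 .$$
Admissibility always refers to all estimators and to the full parameter space $\mathbb R^p\times(0,\infty)$. We write $B(y,R)$ for a closed ball. The letter $C$ denotes a positive constant that may change from line to line.

The density of the data at $z=(x,w)$ is $c_0\,\rho(w)\,\eta^NK_z(\theta,\eta)$, where $c_0$ depends only on $p,m$, and
$$\rho(w)=w^{m/2-1},\qquad K_z(\theta,\eta)=\exp\{-\eta(\|x-\theta\|^2+w)/2\}.$$
For a nonzero, possibly improper, prior $G$, put $\mu=\eta^NG$ and
$$\Lambda(z)=\int K_z\,d\mu,\qquad M(z)=\int\eta K_z\,d\mu,\qquad f(x)=\Lambda(x,0).$$
We call $\Lambda$, and also its boundary value $f$, the marginal of $G$, and add a subscript when several priors are in use.

We assume that $\Lambda$ is finite for $w>0$, which means that the posterior is proper. As a function of $(x,w+\|x\|^2)$, $\Lambda$ is a Laplace transform. It can therefore be differentiated under the integral on any open set where it is finite. Hence $M=-2\partial_w\Lambda$, and the generalized Bayes estimator is
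$$\delta_G(z)=\frac{\int\theta\,\eta K_z\,d\mu}{M(z)}=x-\frac{\nabla_x\Lambda(z)}{2\,\partial_w\Lambda(z)}.\tag{1}$$

**CONDITION 1.** *There are $C,w_0,\kappa>0$ such that*
$$\Lambda(x,w)\le C(w+w_0)^{-\kappa}\qquad\text{for all }x\in\mathbb R^p,\ w>-w_0 .$$

The main examples are the two usual inverse gamma models. Let $g$ be a nonzero measure on $\mathbb R^p$. Let $\eta$ have density proportional to $\eta^{\alpha-1}e^{-\beta\eta/2}$ with $\alpha,\beta>0$, and take either
$$\text{(I)}\quad\theta\mid\eta\sim g,\qquad\text{or}\qquad\text{(II)}\quad\sqrt\eta\,\theta\mid\eta\sim g .$$

**LEMMA 1.** *If $\sup_yg(B(y,1))<\infty$, then (I) and (II) satisfy Condition 1. Suppose further that $g(B(y,1))\le C(1+\operatorname{dist}(y,\mathcal V))^{-\epsilon_0}$, where $\epsilon_0>0$ and $\mathcal V$ is a finite union of linear subspaces. Then for some $\epsilon>0$,*
$$f(x)\le C(1+\operatorname{dist}(x,\mathcal V))^{-\epsilon}.\tag{2}$$

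**DEFINITION 1.** *For a bounded measurable weight $\omega\ge0$ on $\mathbb R^p$, let*
$$\operatorname{cap}_R(\omega)=\inf\int\|\nabla h\|^2\omega\,dx,$$
*where the infimum is over compactly supported Lipschitz functions with $h\ge1$ on $B(0,R)$. The weight is recurrent if $\operatorname{cap}_R(\omega)=0$ for every $R$, and transient otherwise. A set is recurrent or transient according as its indicator is.*

By truncation, the infimum may be restricted to $0\le h\le1$. The space $\mathbb R^p$ is recurrent exactly when $p\le2$. In this language, Brown's criterion for $\sigma^2=1$ is recurrence of
$$g^*(y)=\int e^{-\|y-t\|^2/2}g(dt).$$

## 3. Main Results.

**3.1. Admissibility Theorems.** The first observation is that the estimator does not determine the prior.

**LEMMA 2.** *For every integer $j\ge1$ there is a prior $G_j$ with marginal $\Lambda^j$, and $\delta_{G_j}=\delta_G$. The map $G\mapsto G_j$ is monotone. If $G$ is concentrated on $\{\|\theta\|\le R\}$, so is $G_j$.*

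**THEOREM 1.** *If $\iint\Lambda^j\rho\,dx\,dw<\infty$ for some integer $j\ge1$, then $\delta_G$ is proper Bayes and admissible. In particular this holds under Condition 1 if $f(x)=O(\|x\|^{-\epsilon})$ for some $\epsilon>0$.*

For slowly decaying marginals no single power suffices. The next condition uses all of them.

**CONDITION 2.** *For every $R>0$,*
$$\liminf_{j\to\infty}\ \{\operatorname{cap}_R(f^j)\}^{1/j}=0 .$$

**THEOREM 2.** *If Conditions 1 and 2 hold, then $\delta_G$ is admissible.*

Write $D_c=\{x:f(x)>c\}$ for the upper level sets of the marginal.

**COROLLARY 1.** *Under Condition 1, $\delta_G$ is admissible in each of the following cases.*

*(a) Some power $f^j$ is recurrent. This holds if (2) holds and the subspaces in $\mathcal V$ have dimension at most two.*

*(b) For each $c>0$, the volume of $D_c\cap B(0,T)$ is $O(T)$ as $T\to\infty$. This holds if $f(x)\to0$ as $\|x\|\to\infty$.*

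**3.2. Application to Normal Hierarchical Priors.** Consider the model
$$\theta\mid\xi,\Sigma,V,\eta\sim N_p(\xi,\Sigma),\qquad \xi\mid\Sigma,V,\eta\sim\text{Lebesgue measure on }V,\qquad(\Sigma,V,\eta)\sim H.\tag{3}$$
Here $\Sigma$ is nonnegative definite, $V$ is a linear subspace of $\mathbb R^p$ (possibly $\{0\}$), and $H$ is any nonzero $\sigma$-finite measure. This includes random effects models, priors with local scales, unknown hypercovariance matrices, and averages over such models.

**DEFINITION 2.** *The flat dimension $d$ of (3) is the largest dimension of a subspace $V_0$ with $H(V\supset V_0)>0$.*

**THEOREM 3.** *Suppose that the prior (3) satisfies Condition 1.*

*(i) If $d\le1$, then $\delta_G$ is admissible.*

*(ii) If $d=2$ and (2) holds for a finite union $\mathcal V$ of two-dimensional subspaces, then $\delta_G$ is admissible.*

*(iii) If $d\ge3$, then $\delta_G$ is inadmissible.*

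*For every $p\ge3$ there is a prior of the forms (3) and (II), satisfying Condition 1, for which $d=2$ and $\delta_G$ is inadmissible.*

*Remark 1:* Suppose that $g$ in (I) or (II) is itself a normal hierarchical prior, that is, a mixture over $(\Sigma,V)$ as in (3). Then $G$ has the form (3), and Condition 1 is equivalent to propriety of the posterior. This is verified in section 5.

For a fixed regression structure, Theorem 3 reads as follows.

**COROLLARY 2.** *In (I) or (II), let $g$ be the mixture of $N_p(Zb,\Sigma)$ over a flat prior on $b\in\mathbb R^q$ and a nonzero prior $H(d\Sigma)$, where $Z$ has rank $q$. Let $\Gamma$ be the compression of $I_p+\Sigma$ to the orthogonal complement of the columns of $Z$. Assume that the posterior is proper, or equivalently that $\int(\det\Gamma)^{-1/2}H(d\Sigma)<\infty$. Then $\delta_G$ is admissible if $q\le1$ and inadmissible if $q\ge3$. If $q=2$, it is admissible provided that*
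$$\int\|\Gamma\|^{\epsilon}(\det\Gamma)^{-1/2}H(d\Sigma)<\infty\quad\text{for some }\epsilon>0.\tag{4}$$

Thus under (4), which asks only slightly more than a proper posterior, $\delta_G$ is admissible if and only if $q\le2$. The answer does not depend on $m$, $\alpha$, $\beta$ or $H$.

**3.3. Necessary Conditions for Admissibility.**

**THEOREM 4.** *Under Condition 1, if $\delta_G$ is admissible, then $D_c$ is recurrent for every $c>0$.*

**COROLLARY 3.** *Suppose that Condition 1 holds and $f$ is spherically symmetric. Then $\delta_G$ is admissible if and only if $p\le2$ or $\liminf_{\|x\|\to\infty}f(x)=0$.*

The last theorem applies to some priors whose level sets all lie within a bounded distance of a plane. Such sets are recurrent, so the converse of Theorem 4 is false.

**THEOREM 5.** *Let $p\ge3$ and assume Condition 1. If for some two-dimensional subspace $V$,*
$$\inf_x\ f(x)\,\log\log\{16+\operatorname{dist}(x,V)\}>0,$$
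*then $\delta_G$ is inadmissible.*

## 4. Examples.

**4.1. Hierarchical Prior Selection.** The table compares the two theories for $p\ge3$. The middle column follows from the tests in Brown (1971, section 6), and the last column from section 3.

| Prior $g$ | Known variance | Unknown variance, (I) or (II) |
|---|---|---|
| $\Vert\theta\Vert^{-\gamma}$, $p-2\le\gamma<p$ | admissible | proper Bayes |
| $\Vert\theta\Vert^{-\gamma}$, $0<\gamma<p-2$ | inadmissible | proper Bayes |
| $1/\log(2+\Vert\theta\Vert)$ | inadmissible | admissible |
| $\theta_i\sim N(b,\tau^2)$, flat in $(b,\tau^2)$, $p\ge4$ | inadmissible | admissible |
| flat | inadmissible | inadmissible |

*Remark 2:* These results are not a recommendation of the priors. Under Condition 1, if $\nabla f(\theta)\neq0$ then $\delta_G(\theta,0)\ne\theta$, and Fatou's lemma gives $R(\theta,\eta,\delta_G)\to\infty$ as $\eta\to\infty$. Shrinkage that is too weak at one value of $\sigma$ is strong enough at a smaller value, and this is what prevents domination. With an inverse gamma variance prior, therefore, admissibility detects an excess of flat directions but does not distinguish one polynomial tail from another.

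**4.2. The Maruyama–Strawderman Estimators.** Let $\delta_{a,b,k}$ be the estimator of Maruyama & Strawderman (2005), in the parametrization of Brown & Han. Its prior is $\theta\mid\nu,\eta\sim N_p(0,\nu\eta^{-1}I_p)$, with hyperprior density $\nu^b(1+\nu)^{-a-b-2}\eta^{-k-1/2}$. For $k=1/2$ it is inadmissible when $a<-2$ (Maruyama & Strawderman (2017)). An arbitrarily small shift of $W$ removes this restriction.

**PROPOSITION 1.** *If $a>-p/2-1$, $b>-1$ and $k<(p+m+1)/2$, then $\delta_{a,b,k}(X,W+\beta)$ is proper Bayes and admissible for every $\beta>0$.*

**4.3. An Unknown Covariance Matrix.** Theorem 1 has a matrix analogue. Let $X\sim N_p(\theta,\Phi^{-1})$ and $\mathbf W\sim\text{Wishart}_p(m,\Phi^{-1})$ be independent, with $m\ge p$ and loss $(\delta-\theta)^T\Phi(\delta-\theta)$.

**PROPOSITION 2.** *Give $\Phi$ a proper nonsingular Wishart prior. Independently, give $\theta$ a nonzero prior $g$ with $g(B(y,1))\le C(1+\|y\|)^{-\epsilon}$ for some $\epsilon>0$. Then the generalized Bayes estimator is proper Bayes and admissible.*

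## 5. Proofs.

**Proof of Lemma 1:** For (I),
$$\Lambda(x,w)=C\int(\|x-\theta\|^2+w+\beta)^{-N-\alpha}g(d\theta).$$
Summing over unit cubes bounds this by $C(w+\beta)^{-m/2-\alpha}$ for $w>-\beta/2$. Hence Condition 1 holds with $w_0=\beta/2$.

Let $t=\operatorname{dist}(x,\mathcal V)\ge1$. The region $\|\theta-x\|\le t/2$ contributes $O(t^{-\epsilon_0})$ to $f(x)$, and its complement contributes $O(t^{-m-2\alpha})$. This gives (2).

For (II),
$$\Lambda(x,w)=C\int_0^\infty\eta^{N+\alpha-1}e^{-\eta(w+\beta)/2}g^*(\sqrt\eta\,x)\,d\eta .$$
Since $g^*$ is bounded, Condition 1 holds. The same splitting gives $g^*(y)\le C\operatorname{dist}(y,\mathcal V)^{-\epsilon}$ with $\epsilon=\min(\epsilon_0,1)$. Inserting this bound gives (2). ∎

**Proof of Lemma 2:** Given $(\theta_i,\eta_i)$, $i\le j$, put $\bar\eta=\sum\eta_i$ and $\bar\theta=\sum\eta_i\theta_i/\bar\eta$. Completing the square gives
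$$\prod_{i=1}^jK_z(\theta_i,\eta_i)=K_z(\bar\theta,\bar\eta)\,\exp\Big\{-\tfrac12\sum_i\eta_i\|\theta_i-\bar\theta\|^2\Big\}.\tag{5}$$
The last factor does not involve $z$. Multiply $\mu^{\otimes j}$ by this factor, and let $\mu_j$ be the image of the result under $(\bar\theta,\bar\eta)$. Then $\int K_z\,d\mu_j=\Lambda(z)^j$.

Set $G_j=\eta^{-N}\mu_j$. The last expression in (1) is unchanged when $\Lambda$ is replaced by $\Lambda^j$. Monotonicity is clear from the construction, and the final claim holds because balls are convex. ∎

We use the following standard identity. If $P$ is a finite nonzero prior, its Bayes risk $B(P)$ is finite, since $X$ has constant risk $p$. Expanding the square under the posterior gives, for every estimator $\delta$,
$$\int R(\theta,\eta,\delta)\,dP=B(P)+c_0\iint\|\delta-\delta_P\|^2M_P\,\rho\,dx\,dw.\tag{6}$$

**Proof of Theorem 1:** The total mass of $G_j$ is $c_0\iint\Lambda^j\rho\,dx\,dw$. If this is finite, (6) shows that $\delta_G=\delta_{G_j}$ is the almost everywhere unique Bayes estimator for $G_j$. It is therefore admissible.

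Since $\Lambda$ decreases in $w$, the additional hypotheses give $\Lambda(x,w)^2\le C(1+\|x\|)^{-\epsilon}(w+w_0)^{-\kappa}$ for $w\ge0$. So $\Lambda^j\rho$ is integrable for large $j$. ∎

The proof of Theorem 2 needs two lemmas.

**LEMMA 3.** *Under Condition 1, for all $x$ and all $w\ge0$,*
$$C^{-1}\Lambda^{1+1/\kappa}\le M\le C,\qquad\|\nabla_x\Lambda\|\le C .$$

**Proof of Lemma 3:** Since $\eta\le(4/w_0)e^{\eta w_0/4}$, we have $M(x,w)\le(4/w_0)\Lambda(x,-w_0/2)\le C$.

For a vector $e$ with $\|e\|^2=w_0/2$,
$$K_{(x\pm e,\,w-w_0/2)}=K_z\exp\{\pm\eta\,e^T(\theta-x)\}.$$
The sum of these two kernels exceeds $|\eta\,e^T(\theta-x)|K_z$. Integrating bounds $\nabla_x\Lambda$.

Finally, let $t=(2C/\Lambda(z))^{1/\kappa}$, with $C$ as in Condition 1. Then $\Lambda(x,w+t)\le\Lambda(z)/2$. Convexity in $w$ gives $\Lambda(x,w+t)\ge\Lambda(z)-tM(z)/2$. Hence $M(z)\ge\Lambda(z)/t$. ∎

The essential feature of the next estimate is that its constant does not depend on the prior.

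**LEMMA 4.** *Let $A=40(p+m+1)$, and let $G$ satisfy $\Lambda(x,w)\le(w+2)^{-A}$ for all $x$ and all $w\ge-1$. Let $h$ be a compactly supported Lipschitz function with $0\le h\le1$, and let $\tilde h(\theta)$ be the average of $h$ over $B(\theta,1)$. Suppose that $P=\tilde h^2G$ is nonzero. Then $P$ is finite, and*
$$\iint\|\delta_G-\delta_P\|^2M_P\,\rho\,dx\,dw\le C\int\|\nabla h\|^2f^{1/80}\,dy,$$
*where $C$ depends only on $p$ and $m$.*

**Proof of Lemma 4:** Write $r=\|\theta-x\|$ and $\delta=\delta_G(z)$. All constants in this proof depend only on $p$ and $m$.

*Step 1: moment bounds.* If $r\le1$, then $K_{(x,t-1)}\ge e^{-\eta t/2}$, and so $\eta^{-N}\le C\int_0^\infty t^{N-1}K_{(x,t-1)}\,dt$. Therefore
$$G(r\le1)\le C\int_0^\infty t^{N-1}(1+t)^{-A}dt<\infty .$$
Since $\tilde h$ has compact support, $P$ is finite.

We also claim that, for all $x$,
$$\int(1+\eta)^3(1+r)^{10}e^{\eta/8-\eta r^2/4}\,d\mu\le C.\tag{7}$$
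Because $(1+r)^{10}e^{-\eta r^2/8}\le C(1+\eta^{-5})$, the integrand is at most a constant times
$$\eta^{-5-p/2}e^{\eta/2-\eta r^2/8}=C\int_0^\infty\!\!\int_{\mathbb R^p}t^4K_{(x+y,\ t-1+\|y\|^2/3)}\,dy\,dt .$$
So the left side of (7) is at most $C\iint t^4(1+t+\|y\|^2/3)^{-A}dy\,dt$, which is finite.

*Step 2: a pointwise bound.* Fix $z$, and let $E$ denote expectation under the probability measure $\eta K_z\mu/M(z)$. Then $E\theta=\delta$. Put
$$v=Er^2,\qquad \bar h=(E\tilde h^2)^{1/2},\qquad\Delta=\tilde h(\theta)-\tilde h(x).$$
We have $M_P=M\bar h^2$ and $\delta_P-\delta=E[(\theta-\delta)(\tilde h^2-\bar h^2)]/\bar h^2$. Since $E(\tilde h+\bar h)^2\le4\bar h^2$, the Cauchy–Schwarz inequality gives
$$\|\delta_P-\delta\|^2M_P\le4M\,E\big[\|\theta-\delta\|^2(\tilde h-\bar h)^2\big].$$

By Minkowski's inequality $(\bar h-\tilde h(x))^2\le E\Delta^2$, so $(\tilde h-\bar h)^2\le2\Delta^2+2E\Delta^2$. Also $\|\theta-\delta\|^2\le2r^2+2v$ and $E\|\theta-\delta\|^2\le v$. Hence
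$$\|\delta_P-\delta\|^2M_P\le4M\,E[(4r^2+6v)\Delta^2].$$

The convexity argument of Lemma 3, with $t=2/\Lambda(z)$, gives $M\ge\Lambda^2/2$. By (7),
$$v\le(Er^8)^{1/4}\le CM^{-1/4}\le C\Lambda^{-1/2}.$$
Integrating $\nabla\tilde h$ along the segment from $x$ to $\theta$ gives
$$\Delta^2\le Cr^2\int_{B(x,r+1)}\|\nabla h(y)\|^2dy .$$
Since $\Lambda\le1$, these bounds yield
$$\|\delta_P-\delta\|^2M_P\le C\,\Lambda(z)^{-1/2}\int\|\nabla h(y)\|^2I(z,y)\,dy,\tag{8}$$
where
$$I(z,y)=\int\eta(1+r)^4\,\mathbf 1\{\|y-x\|\le r+1\}\,K_z\,d\mu .$$

*Step 3: moving the weight from $x$ to $y$.* Let $s=w+\|x-y\|^2$. When $\|y-x\|\le r+1$, we have $\|y-\theta\|\le2r+1$, and hence $\|y-\theta\|^2+s\le10(r^2+w)+4$. On this set, therefore,
$$K_z\le K_z^{1/2}\,K_{(y,s)}^{1/40}\,e^{\eta/20-\eta r^2/8}.$$
Apply Hölder's inequality with exponents $2$, $40$ and $40/19$. The third factor is bounded by (7), so
$$I(z,y)\le C\,\Lambda(z)^{1/2}\Lambda(y,s)^{1/40}\le C\,\Lambda(z)^{1/2}f(y)^{1/80}(2+s)^{-A/80}.$$
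Insert this in (8). Since $A/80>N$, the integral of $(2+w+\|x-y\|^2)^{-A/80}\rho(w)$ over $(x,w)$ is a finite constant. This proves the lemma. ∎

**Proof of Theorem 2:** Rescaling the data and multiplying $G$ by a constant affect neither admissibility nor Condition 2. So we may assume that $\Lambda(x,w)\le(w+2)^{-\kappa}$ for $w>-2$. Choose $R$ such that the restriction $G'$ of $G$ to $\{\|\theta\|\le R\}$ is nonzero.

Suppose that $\delta'$ dominates $\delta_G$. Then there is a compact set $S\subset\mathbb R^p\times(0,\infty)$ with $\iint_S\|\delta'-\delta_G\|^2\rho>0$. On $S$, both $\Lambda_{G'}$ and $M_{G'}$ exceed some $\epsilon>0$.

Let $j=80n$, with $n$ so large that $j\kappa\ge A$. Let $h$ be as in Lemma 4, with $h=1$ on $B(0,R+1)$, and put $P=\tilde h^2G_j$. By Lemma 2, $P\ge G'_j$. Consequently
$$M_P\ge j\,\Lambda_{G'}^{\,j-1}M_{G'}\ge\epsilon^j\quad\text{on }S .$$

By (6), $\delta'$ is at least as close to $\delta_P$ in $L^2(M_P\rho)$ as $\delta_G$ is. Now use the triangle inequality and apply Lemma 4 to $G_j$, recalling that $\delta_{G_j}=\delta_G$:
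$$\epsilon^{80n}\iint_S\|\delta'-\delta_G\|^2\rho\ \le\ 4\iint\|\delta_G-\delta_P\|^2M_P\,\rho\ \le\ C\int\|\nabla h\|^2f^n\,dy .$$
Here $C$ depends on neither $n$ nor $h$. Taking the infimum over $h$ gives
$$\liminf_n\{\operatorname{cap}_{R+1}(f^n)\}^{1/n}\ge\epsilon^{80},$$
which contradicts Condition 2. ∎

**Proof of Corollary 1:** Normalize so that $f\le1$.

(a) If $f^j$ is recurrent, so is every higher power, and Condition 2 holds. Under (2), with subspaces of dimension at most two and $j\epsilon>p$, we have $\int_{B(0,T)}f^j=O(T^2)$. Let $h=\log(T/\|x\|)/\log(T/R)$, truncated to $[0,1]$. Summing over dyadic shells gives $\int\|\nabla h\|^2f^j=O(1/\log T)$. So $f^j$ is recurrent.

(b) Let $h=2-\|x\|/T$, truncated to $[0,1]$. Splitting the integral over $D_c$ and its complement gives, for large $T$,
$$\operatorname{cap}_R(f^j)\le C_cT^{-1}+CT^{p}c^j .$$
Fix $t>0$ and take $c=e^{-(p+1)t}$ and $T=e^{tj}$. Then $\limsup_j\{\operatorname{cap}_R(f^j)\}^{1/j}\le e^{-t}$. Since $t$ is arbitrary, Condition 2 holds. ∎

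The next proof uses Theorems 4 and 5, whose proofs below do not depend on it.

**Proof of Theorem 3:** Let $\Gamma_\eta$ be the compression of $\eta^{-1}I_p+\Sigma$ to $V^\perp$. Let $Q$ equal $\Gamma_\eta^{-1}$ on $V^\perp$ and $0$ on $V$, so that $\ker Q=V$. Integrating out $\theta$ and $\xi$ gives
$$f(x)=\int e^{-x^TQx/2}\,d\Pi,\qquad d\Pi=(2\pi)^{(\dim V)/2}\eta^{m/2}(\det\Gamma_\eta)^{-1/2}\,dH.\tag{9}$$
The measure $\Pi$ has finite mass $f(0)$ and the same null sets as $H$.

(i) Fix $c>0$. Since $d\le1$, the events $\{V\supset L\}$ for distinct lines $L$ through the origin are disjoint up to null sets. So only finitely many lines have $\Pi(V\supset L)\ge c$. Let $\mathcal L$ be the union of these lines and $\{0\}$. We claim that $D_c$ lies within a bounded distance of $\mathcal L$. Corollary 1(b) then applies.

If the claim fails, there are $x_i\in D_c$ with $\operatorname{dist}(x_i,\mathcal L)\to\infty$ and $x_i/\|x_i\|\to e$. Whenever $e\notin V$, we have $x_i^TQx_i\to\infty$. Dominated convergence gives $\Pi(e\in V)\ge c$, so the line through $e$ is contained in $\mathcal L$.

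The component $y_i$ of $x_i$ orthogonal to $e$ therefore satisfies $\|y_i\|\to\infty$. Along a subsequence, $y_i/\|y_i\|\to e'\perp e$. If $e\in V$ and $e'\notin V$, then $x_i^TQx_i=y_i^TQy_i\to\infty$. Hence $\Pi(e\in V,\ e'\in V)\ge c$, contradicting $d\le1$.

(ii) This is Corollary 1(a).

(iii) Let $V_0$ be three-dimensional with $\Pi(V\supset V_0)>0$. On the tube $\{\operatorname{dist}(x,V_0)\le1\}$,
$$f(x)\ge\int_{V\supset V_0}e^{-\|Q\|/2}\,d\Pi>0 .$$
So some $D_c$ contains the tube. If $h$ has compact support and $h\ge1$ on $B(0,2)$, then its Dirichlet integral over each translate of $V_0$ in the tube is at least the capacity of the unit ball in $\mathbb R^3$. Thus $D_c$ is transient, and Theorem 4 applies.

For the last assertion, use (II) with a fixed plane $V$, and let $g$ be a mixture of $N_p(\xi,\nu I_p)$ with $\xi$ flat on $V$. With $t=1/(1+\nu)$,
$$f(x)=\int_{(0,1]}\{\beta+t\operatorname{dist}(x,V)^2\}^{-N-\alpha}\,\tilde H(dt).$$
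Any finite measure $\tilde H$ arises from some prior on $\nu$, and Condition 1 then holds. Choose $\tilde H(0,t]=1/\log\log(16+1/t)$. Restricting the integral to $t\le\min\{1,\operatorname{dist}(x,V)^{-2}\}$ verifies the hypothesis of Theorem 5. In this example $f(x)\to0$ as $\operatorname{dist}(x,V)\to\infty$, so every $D_c$ is recurrent. ∎

**Proof of Remark 1 and Corollary 2:** The calculation (9) with $\eta=1$ gives $g^*(y)=\int e^{-y^TQy/2}d\Pi$ with $0\le Q\le I_p$. Hence
$$e^{-\|y\|^2/2}g^*(0)\le g^*(y)\le g^*(0).$$
By the formulas in the proof of Lemma 1, a proper posterior forces $g^*$ to be finite somewhere, and so bounded. Conversely, if $g^*(0)<\infty$, then $g(B(y,1))\le e^{1/2}g^*(y)$ is bounded. Condition 1 follows from Lemma 1, and the posterior is proper.

In Corollary 2 we have $d=q$, and $g^*(0)$ is a constant times $\int(\det\Gamma)^{-1/2}dH$. Also $y^TQy\ge\operatorname{dist}(y,V)^2/\|\Gamma\|$, where $V$ is the column space of $Z$. So (4) gives $g^*(y)\le C(1+\operatorname{dist}(y,V))^{-2\epsilon}$. Now apply Lemma 1 and Theorem 3. ∎

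For the inadmissibility results we use the value of the marginal as a coordinate. Assume Condition 1, and let $\mathcal O=\{(x,c):0<c<f(x)\}$. On $\mathcal O$, define $\varphi(x,c)>0$ by $\Lambda(x,\varphi(x,c))=c$. For $c\ge f(x)$, put $\varphi(x,c)=0$.

The map $(x,c)\mapsto(x,\varphi(x,c))$ is a diffeomorphism of $\mathcal O$ onto the sample space. We regard $\rho$, $M$, $\delta_G$ and $K=K_{(x,\varphi(x,c))}(\theta,\eta)$ as functions of $(x,c)$, and put $J=-\partial_c\varphi=2/M$. By (1), $\nabla_x\varphi=2(\delta_G-x)$. Hence, on $\mathcal O$,
$$\nabla_xK=-\eta(\delta_G-\theta)K,\qquad\partial_cK=\tfrac12\eta JK.\tag{10}$$

Since $\varphi(x,c)=\int_c^{f(x)}J$, Lemma 3 and Condition 1 give a constant $c_1>0$ such that
$$J\ge c_1,\qquad c_1c\le\varphi\le(C/c)^{1/\kappa}\qquad\text{when }0<c\le f(x)/2.\tag{11}$$
For fixed $c$, Lemma 3 also shows that $\varphi(\cdot,c)$ is continuous on $\mathbb R^p$ and has bounded gradient on $D_c$. It is therefore Lipschitz. Thus $K(\cdot,c)$ is Lipschitz on $\mathbb R^p$, and both it and its gradient have Gaussian decay.

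**LEMMA 5.** *Let $F$ be a measurable $\mathbb R^p$-valued function on $\mathcal O$. Suppose that, at every $(\theta,\eta)$ where $\delta_G$ has finite risk, $\|F\|^2K/(\rho J)$ is integrable and*
$$\mathcal D(F):=\iint_{\mathcal O}\Big\{\frac{\eta\|F\|^2}{\rho J}K-2F^T\nabla_xK\Big\}\,dx\,dc<0 .$$
*Then $\delta_G$ is inadmissible.*

**Proof of Lemma 5:** If the risk of $\delta_G$ is infinite everywhere, then $X$ dominates it. Otherwise let $\delta'=\delta_G+F/(\rho J)$. At a point of finite risk, the change of variables $|dw|=J\,dc$ and (10) give
$$R(\theta,\eta,\delta')-R(\theta,\eta,\delta_G)=c_0\eta^N\mathcal D(F)<0 .$$
The cross term converges absolutely by the Cauchy–Schwarz inequality. At a point of infinite risk there is nothing to check. ∎

**LEMMA 6.** *Let $D$ be a transient set. There is a nonzero $U\in L^2(\mathbb R^p;\mathbb R^p)$, vanishing off $D$, such that*
$$\int U^T\nabla\psi\,dx\ge\int\|U\|^2\psi\,dx$$
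*for every bounded Lipschitz $\psi\ge0$ with $\psi$ and $\nabla\psi$ square integrable.*

**Proof of Lemma 6:** Choose $R$ with $\operatorname{cap}_R(\mathbf 1_D)>0$, and take a minimizing sequence $0\le h_n\le1$. The class of competitors is convex. By the parallelogram law, $\mathbf 1_D\nabla h_n$ therefore converges in $L^2$ to some $Y\ne0$.

Along a subsequence, $1/(1+h_n)$ has a weak-$*$ limit $\tau$ in $L^\infty$, with $1/2\le\tau\le1$. Then $U_n=\mathbf 1_D\nabla h_n/(1+h_n)$ converges weakly in $L^2$ to $U=\tau Y\neq0$.

Suppose first that $\psi$ has compact support, and put $\psi_n=\psi/(1+h_n)$. The integrals $\int_D\|\nabla\psi_n\|^2$ are bounded, and $h_n+t\psi_n$ is a competitor for every $t>0$. Expand its energy, let $n\to\infty$, and then let $t\to0$. This gives
$$0\le\liminf_n\int_D\nabla h_n^T\nabla\psi_n=\liminf_n\Big\{\int U_n^T\nabla\psi-\int\|U_n\|^2\psi\Big\}.$$
Weak lower semicontinuity of $\int\|U_n\|^2\psi$ yields the inequality. The general case follows on multiplying $\psi$ by expanding cutoff functions. ∎

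**Proof of Theorem 4:** Suppose that $D_{c_*}$ is transient, and take $U$ from Lemma 6. Let $\chi\ge0$ be smooth, nonzero and supported in $(c_*/4,c_*/2)$. Put $F(x,c)=\epsilon\chi(c)U(x)$.

By (11), $\rho J^2$ is bounded below on $D_{c_*}\times(c_*/4,c_*/2)$. So for $x\in D_{c_*}$, (10) and an integration by parts give
$$\int\frac{\eta\chi^2K}{\rho J}\,dc\le C\int\chi^2\,\partial_cK\,dc=-2C\int\chi\chi'K\,dc\le C'\int\chi K\,dc,$$
where $C'$ does not depend on $x$, $\theta$ or $\eta$. Lemma 6 with $\psi=K(\cdot,c)$ now yields
$$\mathcal D(F)\le(C'\epsilon^2-2\epsilon)\iint\chi\|U\|^2K\,dx\,dc .$$
The last integral is finite and positive. Take $0<\epsilon<2/C'$ and apply Lemma 5. ∎

**Proof of Corollary 3:** If $p\le2$, every bounded weight is recurrent, and Corollary 1(a) applies. If $p\ge3$ and $\liminf f>0$, then $D_c=\mathbb R^p$ for small $c$, and Theorem 4 applies.

Suppose that $\liminf f=0$. Given $R$, there are arbitrarily small $\epsilon>0$ such that $f=\epsilon$ on some sphere $\|x\|=T>R$. By Lemma 3, $f\le C\epsilon$ on the shell $T\le\|x\|\le T+\epsilon$. A function falling linearly from $1$ to $0$ across this shell gives
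$$\operatorname{cap}_R(f^j)\le C_{T,\epsilon}(C\epsilon)^j .$$
So Condition 2 holds, and Theorem 2 applies. ∎

**Proof of Theorem 5:** We use a sequence of perturbations on lower and lower levels of $\Lambda$. Each one is harmful only when $\eta$ is small, and a later one makes up the loss.

*Step 1: construction.* Write $x=(u,v,x')$ with $u\in V\cong\mathbb R^2$, $v\in\mathbb R$ and $x'\in\mathbb R^{p-3}$. All fields below are set to zero for $\|x'\|\ge1$. Let $s=\log\|u\|$, $T_i=\exp(2^i)$ and $\mathbf 1_i=\mathbf 1\{|v|<T_i\}$.

By hypothesis there is $c_*>0$ such that $f(x)\ge2c_*/i$ whenever $|v|\le T_i$ and $\|x'\|<1$. Let $I_i=(c_*/(i+1),\,c_*/i)$, and let $\ell_i$ be half its length. For such $x$, for $c\in I_i$ and for $i\ge2$, (11) gives
$$J\ge c_1,\qquad\rho\ge i^{-C},\qquad\varphi\le i^{C}.\tag{12}$$

Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$ and support in $(0,1)$. For $s>1$, define
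$$\chi_i(s,c)=\chi\Big(\frac{c-c_*/(i+1)}{\ell_i}-1+s^{-1/2}\Big),\qquad\lambda_i(s)=\tfrac12\ell_is^{-3/2}.$$
Then $\chi_i(s,\cdot)$ is supported in $I_i$, and $\partial_s\chi_i=-\lambda_i\,\partial_c\chi_i$.

Let $\zeta(t)$ equal $0$ for $t\le1$, $(t-1)^2/9$ for $1\le t\le4$, and $(t/4)^{-3/2}$ for $t\ge4$. Put $b_i(s)=4^{-i}\zeta(s/2^i)$ and $P_i=\max(b_i',0)$. Direct calculation gives, almost everywhere,
$$b_i'=P_i-\frac{3b_i}{2s}\mathbf 1\{s>2^{i+2}\},\qquad b_i^2+P_i^2\le16\cdot2^{-i/2}s^{-3/2}\,b_i.\tag{13}$$
Also $P_i\ge\frac29\,8^{-i}$ on $(2^{i+1},2^{i+2})$.

Let $Y_i(v)$ be the odd Lipschitz function with $Y_i'=(T_i/T_{i-1})\mathbf 1_{i-1}-\mathbf 1_i$. It vanishes for $|v|\ge T_i$, and $|Y_i|\le T_i$. Define
$$F_i=-\frac{\chi_i}{\|u\|^2}\,\big(b_i\mathbf 1_i\,u,\ P_iY_i,\ 0\big),\qquad F=\sum_{i\ge i_0}F_i,$$
where $F_i=0$ for $s\le2^i$, and $i_0$ will be chosen large. The $F_i$ have disjoint supports in $\mathcal O$.

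*Step 2: a bound for each piece.* On the support of $F_i$ we have $\|u\|\ge T_i$. So (12) and (13) show that, for $i_0$ large,
$$\frac{\eta\|F_i\|^2}{\rho J}\le\frac{\eta\chi_i(b_i^2+P_i^2)\mathbf 1_i}{\|u\|^2\rho J}\le\frac{\eta J\lambda_ib_i\chi_i\mathbf 1_i}{2\|u\|^2}.\tag{14}$$
By (10), $\int\eta JK\,dc\le2e^{-\eta\|x-\theta\|^2/2}$. Together with (14), this gives the integrability required in Lemma 5. At points of finite risk it follows that $\mathcal D(F)=\sum_i\mathcal D(F_i)$.

In the plane, $\operatorname{div}_u\{b(s)u/\|u\|^2\}=b'(s)/\|u\|^2$. Therefore
$$\|u\|^2\operatorname{div}_xF_i=\Big(\frac{3\chi_i}{2s}\mathbf 1\{s>2^{i+2}\}+\lambda_i\,\partial_c\chi_i\Big)b_i\mathbf 1_i-\frac{T_i}{T_{i-1}}P_i\chi_i\mathbf 1_{i-1}.$$
Integrate by parts in $x$. This is legitimate because the $u$-component of $F_i$ is Lipschitz in $u$ and the $v$-component is Lipschitz in $v$. Next use $2\int K\,\partial_c\chi_i\,dc=-\int\eta J\chi_iK\,dc$, together with (14) and $J\ge c_1$. The result is
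$$\mathcal D(F_i)\le\iint\frac{\chi_iK}{\|u\|^2}\Big\{\Big(\frac3s\mathbf 1\{s>2^{i+2}\}-\frac{c_1\lambda_i\eta}{2}\Big)b_i\mathbf 1_i-\frac{2T_i}{T_{i-1}}P_i\mathbf 1_{i-1}\Big\}\,dc\,dx.\tag{15}$$

*Step 3: summation.* Fix $x$ with $\|x'\|<1$ and $2^{n+1}<s<2^{n+2}$. Put $e(x)=\|u\|^{-2}e^{-\eta\|x-\theta\|^2/2}$. The first term in braces in (15) can be positive only if
$$i_0\le i\le n-1,\qquad|v|<T_{n-1},\qquad\eta\le\frac{12\sqrt s}{c_1\ell_i}\le Cn^22^{n/2}.$$
After integration in $c$, all such positive terms together contribute at most $3c_*e(x)$.

When a positive term is present, the last term of (15) with $i=n$ contributes at most
$$-\tfrac49\,8^{-n}\,\ell_n\Big(\int\chi\Big)\exp\{2^{n-1}-Cn^{C+2}2^{n/2}\}\,e(x).$$
Here we used $\varphi\le n^C$ and the bound on $\eta$. For $n>i_0$ with $i_0$ large, this outweighs $3c_*e(x)$. The choice of $i_0$ does not depend on $(\theta,\eta)$.

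Thus, for almost every $x$, the sum over $i$ of the inner integrals in (15) is nonpositive. It is strictly negative when $2^{i_0}<s<2^{i_0+1}$, $|v|<1$ and $\|x'\|<1$. The positive terms have an integrable sum, so summation and integration may be interchanged. Hence $\mathcal D(F)<0$, and Lemma 5 applies. ∎

**Proof of Proposition 1:** Multiplying the prior by $e^{-\beta\eta/2}$ replaces $w$ by $w+\beta$ in the estimator. With $\kappa=N-k+1/2>0$, the new marginal is
$$\Lambda(x,w)=C\int_0^1t^{p/2+a}(1-t)^b(w+\beta+t\|x\|^2)^{-\kappa}\,dt .$$
It satisfies Condition 1. Also $f(x)=O(\|x\|^{-2\epsilon})$ for $0<\epsilon<\min(\kappa,\ p/2+a+1)$. Theorem 1 applies. ∎

**Proof of Proposition 2:** Now take
$$K_z=\exp\big[-\tfrac12\{(x-\theta)^T\Phi(x-\theta)+\operatorname{tr}\Phi\mathbf W\}\big],\qquad\mu=(\det\Phi)^{(m+1)/2}G,\qquad\rho=(\det\mathbf W)^{(m-p-1)/2}.$$
Identity (5) holds with $\bar\Phi=\sum\Phi_i$, $\bar\theta=\bar\Phi^{-1}\sum\Phi_i\theta_i$, and the quadratic forms $(\theta_i-\bar\theta)^T\Phi_i(\theta_i-\bar\theta)$ in the last factor.

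Passing from $\mu$ to $\mu_j$ multiplies both $\int\Phi K_z\,d\mu$ and $\int\Phi\theta K_z\,d\mu$ by $j\Lambda^{j-1}$. So the estimator is unchanged. Since $X$ again has constant risk $p$, it suffices, as in Theorem 1, to show that $\Lambda^j\rho$ is integrable for some $j$.

Let the prior density of $\Phi$ be proportional to $(\det\Phi)^{(\nu-p-1)/2}e^{-\operatorname{tr}\Psi\Phi/2}$, with $\nu>p-1$ and $\Psi$ positive definite. Put $t=(\nu+m+1)/2$, so that $t>p$. Then
$$\Lambda=C\int\det\{\Psi+\mathbf W+(x-\theta)(x-\theta)^T\}^{-t}g(d\theta)\le C\det(\Psi+\mathbf W)^{-t/4}\int(1+\|x-\theta\|^2)^{-3t/4}g(d\theta).$$
Since $3t/4>p/2$, the splitting in the proof of Lemma 1 bounds the last integral by $C(1+\|x\|)^{-\epsilon'}$ for some $\epsilon'>0$. Hence $\Lambda^j\rho$ is integrable for large $j$. ∎
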